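# Power Optimization for Degree Constraints: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graph with edge costs, each node pays for the most expensive chosen edge at it, and the total payment is the power of the chosen edge set. The *Min-Power b-Edge-Cover* problem (MPb-EC) asks for an edge set of least power in which every node $v$ has degree at least $b(v)$. Hajiaghayi, Kortsarz, Mirrokni, and Nutov proved that MPb-EC is APX-hard and has an $O(\log^4 n)$-approximation algorithm. We give a short proof of their theorem. For simple undirected graphs with nonnegative costs and maximum requirement $k\ge1$, a deterministic greedy algorithm achieves the ratio $8\log_2(2k)$ in near-linear time. Its analysis consists of two counting arguments. Better ratios are known; the contribution is the simplicity of the proof.

## 1. Introduction

A wireless station that can reach one neighbor can reach all closer neighbors at no extra expense. The energy used by a network is therefore modeled by charging each node for its most expensive link. A basic way to protect such a network against failures is to require several links at every node. This degree problem is also the first step in algorithms for min-power connectivity problems.

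Hajiaghayi, Kortsarz, Mirrokni, and Nutov [6, Theorem 1] showed that the degree problem is APX-hard and can be approximated within $O(\log^4 n)$. The ratio was lowered to $O(\log n)$ by Kortsarz, Mirrokni, Nutov, and Tsanko [7], and to $O(\log k)$ by Cohen and Nutov [5], where $k$ is the largest requirement. Recently Belgi and Nutov [3] obtained the ratio 2 and showed that it is best possible under the Unique Games Conjecture. They also obtain the ratio 4 by rounding a linear program. Our aim is to prove the theorem of [6] with less machinery than any of these proofs.

We use the following notation. The input is a simple undirected graph $G=(V,E)$ with $n$ nodes, $m$ edges, and costs $c(e)\ge0$. For $F\subseteq E$, let $p_F(v)$ be the largest cost of an edge of $F$ at $v$, or $0$ if there is none. The *power* of $F$ is $p(F)=\sum_{v\in V}p_F(v)$. Clearly $p(F\cup F')\le p(F)+p(F')$. We write opt for the optimal value of the instance under discussion. Logarithms are to base 2.

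Given nonnegative integers $b(v)$, a set $F\subseteq E$ is a *$b$-edge cover* if $\deg_F(v)\ge b(v)$ for all $v$. The *Min-Power $b$-Edge-Cover* problem (MPb-EC) asks for a $b$-edge cover of least power. Let $k=\max_v b(v)$. We assume that $k\ge1$ and that $b(v)\le\deg_E(v)$ for all $v$, since otherwise the instance is trivial or infeasible. In particular $k<n$, so the following statement contains Theorem 1 of [6].

**Theorem 1.** *MPb-EC is APX-hard, and it has a deterministic $8\log(2k)$-approximation algorithm that uses $O((n+m)\log n)$ arithmetic operations and comparisons.*

The algorithm adds stars that pass a test with a threshold $t$. When no such star is left, it halves $t$. Several ingredients come from earlier work:

- The node weights and the potential of Section 2 are those of Cohen and Nutov [5].
- Limiting the cost of an edge by the deficiency of the node it serves is an idea of [7, 5].
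- Adding stars until none passes a test already occurs in [6, Lemma 3], separately for each cost class. A greedy algorithm on stars for $k=1$ appears in [8].
- Geometrically decreasing thresholds are a standard device; see, e.g., [2].

The new point is to test both ends of an edge against one threshold that does not depend on opt. If no star passes the test, a double count bounds the potential by $2t\cdot\mathrm{opt}$. This replaces both the search for opt and the coverage subroutine of [5], which is the closest earlier proof. At $t=1$ the same test forces feasibility, so no repair step is needed. Table 1 compares the proofs.

| Source | Ratio | Main steps |
|---|---|---|
| [6] | $O(\log^4 n)$ | cost scaling, search for opt, classes of costs and of requirements, repair |
| [7] | $O(\log n)$ | bipartite reduction, budgeted maximum coverage |
| [5] | $O(\log k)$ | bipartite reduction, search for opt, budgeted maximum coverage, repair |
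| [3, Section 2] | $2$ | pricing rounds, rounding by a product distribution, conditional expectations, repair |
| [3, Section 4] | $4$ | linear program, rounding by a product distribution, conditional expectations, repair |
| Theorem 1 | $8\log(2k)$ | adding stars that pass one test |

**Table 1.** Proofs that MPb-EC can be approximated within $O(\log^4 n)$ or better.

The main application in [6] is the *Min-Power $k$-Connected Spanning Subgraph* problem (MPk-CSS), in which the chosen edges must form a $k$-node-connected graph on $V$, for a given $k\ge1$. The reduction of [6], which we include for completeness, gives the following.

**Theorem 2.** *MPk-CSS is APX-hard. If the min-cost $k$-connected spanning subgraph problem has an $\alpha$-approximation algorithm, then MPk-CSS has an $(8\log(2k)+2\alpha)$-approximation algorithm.*

A recent preprint [4] gives $\alpha=23$.

Section 2 contains the algorithm of Theorem 1 and its analysis, which uses no outside result. Section 3 contains the reduction for Theorem 2. We first settle the hardness assertions, using the construction of [6] specialized to Vertex Cover.

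**Theorem 3 ([6]).** *MPb-EC with $b\equiv1$ and MPk-CSS with $k=1$ are APX-hard.*

*Proof.* Minimum Vertex Cover is APX-hard in cubic graphs [1]. Let $H$ be a cubic graph with $h$ edges and minimum vertex cover size $\tau$, so that $h\le3\tau$. Subdivide every edge of $H$ by a new node, and give both halves cost 1. Join one further node $r$ to all original nodes by edges of cost 0.

In a feasible solution to either problem, every subdividing node has an incident edge. So the original nodes of power 1 form a vertex cover $C$ of $H$, and the solution has power $h+|C|$. Conversely, let $C$ be a vertex cover. The edges at $r$, together with one edge from each subdividing node to $C$, form a spanning tree of power at most $h+|C|$. This tree is feasible for both problems.

Hence $\mathrm{opt}=h+\tau$, and a solution of power at most $(1+\varepsilon)\mathrm{opt}$ yields a vertex cover of size at most $\tau+\varepsilon(h+\tau)\le(1+4\varepsilon)\tau$. □

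## 2. Proof of Theorem 1

Let the *weight* $w(v)$ be the cost of the $b(v)$-th cheapest edge at $v$, with $w(v)=0$ if $b(v)=0$. For $L\subseteq V$ write $w(L)=\sum_{v\in L}w(v)$. Every $b$-edge cover has power at least $w(v)$ at $v$, so $w(V)\le\mathrm{opt}$.

For $F\subseteq E$, the *deficiency* of $v$ is $b_F(v)=\max\{b(v)-\deg_F(v),0\}$, and $v$ is *deficient* if $b_F(v)>0$. We measure progress by the potential
$$\Phi(F)=\sum_{v\in V}w(v)\,b_F(v).$$

**Lemma 1.** *Given $F_0\subseteq E$ and $t\ge1$, one can compute an edge set $F\supseteq F_0$ such that*
$$p(F\setminus F_0)\le 2\Phi(F_0)/t, \tag{1}$$
$$\Phi(F)\le 2t\cdot\mathrm{opt}. \tag{2}$$
*If $t=1$, then $F$ is a $b$-edge cover. Once the edges at each node are sorted by cost, the computation takes $O(n+m)$ operations.*

We first deduce the theorem. Start with the empty set and apply Lemma 1 for
$$t=2^{\lfloor\log k\rfloor},\ \dots,\ 4,\ 2,\ 1,$$
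each time extending the current set. Call each application a *phase*. The last phase returns a $b$-edge cover.

The phase with threshold $t$ starts with potential at most $4t\cdot\mathrm{opt}$. For the first phase this holds because $\Phi(\emptyset)\le k\,w(V)\le 2t\cdot\mathrm{opt}$. For a later phase it is (2) for the preceding threshold $2t$. By (1), the edges added in any one phase have power at most $8\,\mathrm{opt}$. There are at most $\log(2k)$ phases, which gives the ratio. Sorting takes $O(m\log n)$ operations, so the time bound follows too.

**Proof of Lemma 1.** A *star* consists of a center $u$, a nonempty set $L$ of neighbors of $u$ called its leaves, and the edges $uv$ for $v\in L$. Call the star *cheap* with respect to $F$ if none of its edges is in $F$, all its leaves are deficient, and
$$t\cdot c(uv)\ \le\ \min\{\,w(L),\ w(v)\,b_F(v)\,\}\qquad\text{for all }v\in L. \tag{3}$$
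The first term in the minimum will pay for the center, and the second for the leaf. Starting from $F=F_0$, the algorithm is:

> *While* there is a cheap star, add its edges to $F$.

**Claim:** The output satisfies (1).

*Proof.* We count separately the power that nodes need as centers and as leaves.

Adding a star lowers the deficiency of each leaf by one, so it lowers $\Phi$ by at least $w(L)$. By (3), its center needs power at most $w(L)/t$ for it. Thus the centers need at most $\Phi(F_0)/t$ in total.

Deficiencies never increase. So by (3), every edge added with $v$ as its leaf costs at most $w(v)b_{F_0}(v)/t$. The node $v$ pays only for the most expensive of these edges. Thus the leaves also need at most $\Phi(F_0)/t$ in total. □

**Claim:** The output satisfies (2).

*Proof.* Let $O$ be an optimal $b$-edge cover, and let
$$X=\{v\in V:\ w(v)\,b_F(v)>t\,p_O(v)\}.$$
The nodes outside $X$ contribute at most $t\cdot\mathrm{opt}$ to $\Phi(F)$.

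For $u\in V$ let $L_u=\{v\in X: uv\in O\setminus F\}$. Every $v\in L_u$ is deficient and satisfies $t\,c(uv)\le t\,p_O(v)<w(v)b_F(v)$. It also satisfies $c(uv)\le p_O(u)$. Hence $w(L_u)\le t\,p_O(u)$, since otherwise the star with center $u$ and leaves $L_u$ would be cheap.

As $O$ is feasible, every $v\in X$ has at least $b_F(v)$ edges in $O\setminus F$, and so lies in at least $b_F(v)$ of the sets $L_u$. Therefore
$$\sum_{v\in X}w(v)\,b_F(v)\ \le\ \sum_{u\in V}w(L_u)\ \le\ t\sum_{u\in V}p_O(u)\ =\ t\cdot\mathrm{opt}.$$
Adding the two contributions gives (2). □

**Claim:** If $t=1$, the output is a $b$-edge cover.

*Proof.* If $v$ is deficient, then one of its $b(v)$ cheapest edges, say $uv$, is not in $F$. Since $c(uv)\le w(v)$, the star with center $u$ and single leaf $v$ is cheap. So the loop has not stopped. □

**Claim:** With sorted edge lists, the loop can be run in $O(n+m)$ operations.

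*Proof.* Visit each node $u$ once. Let $L$ consist of its deficient neighbors $v$ with $uv\notin F$ and $t\,c(uv)\le w(v)b_F(v)$. While $L\ne\emptyset$ and the most expensive edge $uv$ with $v\in L$ has $t\,c(uv)>w(L)$, remove $v$ from $L$. If $L$ ends up nonempty, it defines a cheap star, which we add. The visit takes $O(1+\deg_E(u))$ operations.

Let $L'$ be the leaf set of any star with center $u$ that is cheap when the visit starts. Then $L'\subseteq L$ initially, and this remains true, because every $v\in L'$ has $t\,c(uv)\le w(L')\le w(L)$. So the visit adds the edges of every such star. Enlarging $F$ never creates a new cheap star, so none is left after all the visits. □

This proves Lemma 1, and with it Theorem 1. □

## 3. Proof of Theorem 2

The argument in this section is from [6]. It relies on Mader's theorem.

**Theorem 4 ([9]).** *Let $C$ be a cycle in a $k$-connected graph. If deleting any single edge of $C$ destroys $k$-connectivity, then some node of $C$ has degree exactly $k$ in the graph.*

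Let $O$ be an optimal solution to MPk-CSS. All degrees in $O$ are at least $k$. So Theorem 1 with $b\equiv k$ gives an edge set $J$ with all degrees at least $k$ and $p(J)\le8\log(2k)\cdot\mathrm{opt}$.

Let $F^*$ be an inclusion-minimal subset of $O\setminus J$ such that $(V,J\cup F^*)$ is $k$-connected. Every node on a cycle of $F^*$ would have degree at least $k+2$ in $J\cup F^*$, so Theorem 4 shows that $F^*$ is a forest. Root each of its trees and charge every edge to its end farther from the root. Each node is charged at most once, so the total cost of $F^*$ is at most $p(F^*)\le\mathrm{opt}$.

Now run the $\alpha$-approximation algorithm with the costs of $J$ set to zero, and let $F$ be the set of returned edges outside $J$. Then $(V,J\cup F)$ is $k$-connected, and the total cost of $F$ is at most $\alpha\cdot\mathrm{opt}$. Each edge has two ends, so $p(F)\le2\alpha\cdot\mathrm{opt}$. Hence $p(J\cup F)\le(8\log(2k)+2\alpha)\cdot\mathrm{opt}$. □
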